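# On the necessity of regularity for the convergence rate of an iterative algorithm for the multiple-sets split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Feng and Shi proved that the split self-adaptive algorithm for the multiple-sets split equality problem converges at a polynomial rate under two bounded Hölder regularity assumptions, with exponents $p$ and $q$, and linearly when $p=q=1$. We study whether such assumptions are necessary. The answer depends on the sum of the two relaxation parameters. If this sum is less than $1$ at every step, then on every finite-dimensional problem uniform linear convergence is equivalent to a linear error bound. The equivalence fails for every constant pair of parameters with sum $1$. Taking the weights equal to these parameters, we construct three kinds of planar problems: with uniform linear convergence and no linear error bound; with rate $\exp(-ck^\tau)$ from every starting point, for any given $\tau\in(0,1)$, and no Hölder error bound; and with any prescribed worst-case order above the one given by the best error bound. We also show that the known order, which depends on the product $pq$, cannot be improved in general, and that the assumption with exponent $q$ is necessary for its uniform rate when the operator has closed range.

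**Keywords:** Convergence rate; Bounded Hölder regularity; Converse theorem; Self-adaptive step size; Multiple-sets split equality problem

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given nonempty closed convex sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$, the multiple-sets split equality problem (MSSEP) asks for

$$x\in\bigcap_{i=1}^tC_i\quad\text{and}\quad y\in\bigcap_{i=1}^tQ_i\quad\text{with }Ax=By.\tag{1.1}$$

The case $t=1$ is the split equality problem (SEP) of Moudafi [1]. Write $H=H_1\times H_2$, $S_i=C_i\times Q_i$, $S=\bigcap_iS_i$ and $G=[A,-B]$. The solution set is $\Gamma=S\cap\ker G$, and we assume that it is nonempty.

Tian, Shi and Chen [2] proposed an algorithm for (1.1) that uses no operator norm. Fix weights $\alpha_i>0$, normalized so that $\sum_i\alpha_i=1$, and put

$$r_i(w)=w-P_{S_i}w,\qquad g=\sum_i\alpha_ir_i,\qquad h=\Big(\sum_i\alpha_i\|r_i\|^2\Big)^{1/2},$$

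$$N_1(w)=\frac{h(w)^2}{\|g(w)\|^2}\,g(w),\qquad N_2(w)=\frac{\|Gw\|^2}{\|G^*Gw\|^2}\,G^*Gw,$$

with $N_1=0$ on $S$ and $N_2=0$ on $\ker G$. The iteration is

$$w_{k+1}=T_kw_k:=w_k-\rho_{1,k}N_1(w_k)-\rho_{2,k}N_2(w_k),\tag{1.2}$$

where the parameters $\rho_{1,k},\rho_{2,k}$ are fixed in advance and lie in $[\delta,1-\delta]$ for some $\delta\in(0,\frac12]$. The term $N_1$ is the extrapolated parallel projection step of Pierra [3].

Sun, Feng and Shi [4] obtained a rate for (1.2), building on Borwein, Li and Tam [5]. They assume that the family $\{S_i\}$ is boundedly Hölder regular with exponent $p$, and that the MSSEP is boundedly Hölder regular with exponent $q$. The error is then $O(k^{-\iota(pq)})$, where

$$\iota(\gamma)=\frac{\gamma}{2(1-\gamma)}$$

and $\iota(1)=\infty$ stands for linear convergence. Linear rates for other extrapolated methods under regularity assumptions are given in [6].

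For alternating projections between convex sets, regularity is also necessary for linear convergence; see Luke, Teboulle and Thao [7]. For (1.2) this is less clear, because the factor $h^2/\|g\|^2$ can be unbounded, so a small residual can produce a long step.

Long steps are known to help. Arefidamghani et al. [8] proved that the circumcentered-reflection method converges linearly for suitable epigraphs tangent to a hyperplane, when started in that hyperplane. Davis, Drusvyatskiy and Jiang [9] obtained nearly linear local convergence under fourth-order growth, by approaching a "ravine" with short gradient steps and then taking a Polyak step. The idea of centering an iterate before extrapolating also appears in [3, 10]. On the other hand, He et al. [11] found starting points from which the plain Polyak method zigzags and gains nothing over a constant step. These results do not decide whether (1.2) can beat its error bound from all starting points at once.

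We show that it can, and that the sum of the parameters matters.

* If $\rho_{1,k}+\rho_{2,k}<1$ for all $k$ and $\dim H<\infty$, then uniform linear convergence (Definition 2.2) is equivalent to a linear error bound. The convex sets and the weights are arbitrary (Theorem 3.1).
* If the parameters are constant with sum $1$, this fails on planar problems whose two weights equal the parameters. The rate can be linear without a linear error bound, or faster than every power without any Hölder error bound. It can also have any polynomial order above the predicted one (Theorem 3.2).
* The order $\iota(pq)$ cannot be improved over the whole class (Theorem 3.6 and the remark after Theorem 3.7). If $G$ has closed range, a uniform rate of order $\iota(q)$ forces Hölder regularity of the MSSEP with exponent $q$ (Theorem 3.7).

In the examples of Theorem 3.2, the two steps cancel each other's linear parts in the direction across the tangency. What remains is, to leading order, a Möbius map with two constant pieces. It sends every point to the ravine in a bounded number of steps, so no zigzag survives.

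Section 2 contains the definitions and basic estimates. Section 3 proves the main results. Section 4 works out one example explicitly.

## 2 Preliminaries

We write $P_E$ and $d_E$ for the projection onto, and the distance from, a nonempty closed convex set $E$. The letters $c$ and $M$ denote positive constants that may change from line to line. Put

$$R(w)=\max\{d_{S_1}(w),\dots,d_{S_t}(w),\|Gw\|\}.$$

**Definition 2.1** Let $p,q,\gamma\in(0,1]$. The MSSEP has *family exponent* $p$, *split exponent* $q$, or *joint exponent* $\gamma$ if on each bounded set there is a constant $M$ such that, respectively,

$$d_S\le M\big(\max_i d_{S_i}\big)^p,\qquad d_\Gamma\le M\max\{d_S,\|G\cdot\|\}^q,\qquad d_\Gamma\le MR^\gamma.$$

The first two conditions are the hypotheses of [4, Theorem 3.1] with uniform exponents. Together they give the joint exponent $pq$. By a *Hölder error bound* we mean some joint exponent, and by a *linear error bound* we mean the joint exponent $1$.

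**Definition 2.2** Iteration (1.2) has *order* $\iota\in(0,\infty)$ if, for each bounded set of starting points, there is $M$ with $d_\Gamma(w_k)\le Mk^{-\iota}$ for all $k\ge1$. It *converges uniformly linearly*, or has order $\infty$, if for each such set there are $M,c$ with

$$d_\Gamma(w_k)\le Me^{-ck}d_\Gamma(w_0),\qquad k\ge0.$$

**Lemma 2.3** *Let $\nu>0$.*

(i) *If $0\le e_{k+1}\le e_k-ce_k^{1+\nu}$ for all $k$, then $e_k\le(c\nu k)^{-1/\nu}$.*

(ii) *If $e_k>0$, $e_k\to0$ and $e_{k+1}\ge e_k-Me_k^{1+\nu}$ for all $k$, then $e_k\ge ck^{-1/\nu}$ for some $c>0$ and all $k\ge1$.*

*Proof* In (i), $e_{k+1}^{-\nu}\ge e_k^{-\nu}+c\nu$ as long as $e_{k+1}>0$. In (ii), $e_{k+1}^{-\nu}\le e_k^{-\nu}+2M\nu$ for large $k$. Sum these inequalities. □

**Lemma 2.4** ([12, Theorem 4.18 and Proposition 4.9]) *Let $E^j$ be nonempty closed convex subsets of a finite-dimensional space with $d_{E^j}(0)\to0$. Along a subsequence, $P_{E^j}$ converges pointwise to $P_E$ for a closed convex set $E\ni0$.*

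Since projections are nonexpansive, this convergence is uniform on bounded sets. The next lemma is the Fejér estimate of [4], with a reference point that need not be a solution.

**Lemma 2.5** *We have $g\ne0$ outside $S$, $\|N_1\|\le d_S$ and $\|N_2\|\le d_{\ker G}$. In particular, $N_1$, $N_2$ and $T_k$ are continuous. For $w\in H$ and $\bar w\in\ker G$,*

$$\|T_kw-\bar w\|^2\le\|w-\bar w\|^2-\delta\big(\|N_1(w)\|^2+\|N_2(w)\|^2\big)+2\|N_1(w)\|\,d_S(\bar w).\tag{2.1}$$

*Consequently, if $w_0\in\ker G$, then*

$$\|w_k-w_0\|^2\le k\,d_S(w_0)^2/\delta.\tag{2.2}$$

*Proof* For $w'\in S$, the projection inequality gives $\langle r_i,w-w'\rangle\ge\|r_i\|^2$, hence $\langle g,w-w'\rangle\ge h^2$. Thus $g\ne0$ outside $S$, and $\langle N_1,w-w'\rangle\ge\|N_1\|^2$. Also $\langle N_2,w-\bar w\rangle=\|N_2\|^2$. The norm bounds and continuity follow.

Taking $w'=P_S\bar w$ gives $\langle N_1,w-\bar w\rangle\ge\|N_1\|^2-\|N_1\|d_S(\bar w)$. Now expand the left side of (2.1), using

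$$\|\rho_1N_1+\rho_2N_2\|^2\le2\rho_1^2\|N_1\|^2+2\rho_2^2\|N_2\|^2,\qquad 2\rho_j(1-\rho_j)\ge\delta.$$

For (2.2), take $\bar w=w_0$ and use $2xd-\delta x^2\le d^2/\delta$. □

Since $\|N_1\|\ge h$ and $\|Gw\|\le\|G\|\|N_2(w)\|$, inequality (2.1) shows that $\{w_k\}$ is Fejér monotone with respect to $\Gamma$ and that

$$d_\Gamma(w_{k+1})^2\le d_\Gamma(w_k)^2-cR(w_k)^2.\tag{2.3}$$

If $d_\Gamma(w_k)\to0$, Fejér monotonicity gives a limit $w^*\in\Gamma$ with $d_\Gamma(w_k)\le\|w_k-w^*\|\le2d_\Gamma(w_k)$. So rates for the distances and for the iterates are the same.

**Lemma 2.6** (cf. [4]) *If the MSSEP has joint exponent $\gamma$, then (1.2) has order $\iota(\gamma)$. If $\dim H<\infty$, then without any regularity assumption $d_\Gamma(w_k)\to0$ uniformly on bounded sets of starting points.*

*Proof* The first assertion follows from (2.3), directly if $\gamma=1$ and by Lemma 2.3(i) otherwise. The second follows from (2.3), because $R$ has a positive minimum on each compact set disjoint from $\Gamma$. □

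Finally, for $t=2$ we have $h^2=\|g\|^2+\alpha_1\alpha_2\|r_1-r_2\|^2$. Hence, outside $S$,

$$N_1=\Big(1+\alpha_1\alpha_2\frac{\|r_1-r_2\|^2}{\|g\|^2}\Big)g.\tag{2.4}$$

## 3 Main results

We begin with the converse theorem.

**Theorem 3.1** *Let $\dim H<\infty$ and $\rho_{1,k}+\rho_{2,k}<1$ for all $k$. Then (1.2) converges uniformly linearly if and only if the MSSEP has a linear error bound.*

*Proof* Sufficiency is Lemma 2.6. Suppose that the convergence is uniformly linear and the error bound fails. Then there is a bounded sequence $\bar w_j$ with $d_j:=d_\Gamma(\bar w_j)>0$ and $R(\bar w_j)/d_j\to0$. Projecting onto $\ker G$ moves $\bar w_j$ by $O(R(\bar w_j))$, so we may assume $G\bar w_j=0$. Choose $n$ such that $d_\Gamma(w_n)\le\frac12d_\Gamma(w_0)$ whenever $\|w_0-\bar w_j\|\le d_j$ for some $j$.

The change of variable $w\mapsto(w-\bar w_j)/d_j$ turns (1.2) into the same iteration for $G$ and the sets $S_i^j=(S_i-\bar w_j)/d_j$. Denote its maps by $T_k^j$. The rescaled solution set is at distance $1$ from the origin. If $\|w\|\le\frac14$, the $n$th iterate of $w$ is within $\frac58$ of that set. Therefore

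$$\|T^j_{n-1}\cdots T^j_0w\|\ge\tfrac38\qquad\text{whenever }\|w\|\le\tfrac14.\tag{3.1}$$

We have $d_{S_i^j}(0)\to0$. By Lemma 2.4 we may assume that $P_{S_i^j}\to P_{\hat S_i}$ uniformly on bounded sets, where $0\in\hat S:=\bigcap_i\hat S_i$. There are two cases.

*Case 1: $\hat S$ has nonempty interior.* Suppose the closed ball of center $w$ and radius $\eta>0$ lies in $\hat S$. If $w\notin S_i^j$, separation gives a point of this ball at distance at least $\eta$ from $S_i^j$, which is impossible for large $j$. So $w\in S^j:=\bigcap_iS_i^j$ for large $j$.

By convexity, interior points of $\hat S$ accumulate at $0$. Hence $d_{S^j}(0)\to0$. Now (2.2), applied with starting point $0$, contradicts (3.1).

*Case 2: $\hat S$ has empty interior.* Being convex, $\hat S$ is a Lebesgue null set. Let $\hat T_k$ be the maps (1.2) for $G$ and the sets $\hat S_i$. We construct a small orbit of these maps that avoids $\hat S$.

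Put $\kappa=\max_{k<n}(\rho_{1,k}+\rho_{2,k})<1$. By Lemma 2.5, for $k<n$ the map $\hat T_k$ is continuous and $\|w-\hat T_kw\|\le\kappa\|w\|$. Given $w'\in H$, the map $w\mapsto w'+w-\hat T_kw$ sends the closed ball of radius $\|w'\|/(1-\kappa)$ about $0$ into itself. By Brouwer's theorem, $w'$ has a preimage under $\hat T_k$ in this ball.

The limit map $N_1$ vanishes on $\hat S$ and is locally Lipschitz outside it. The same holds for $N_2$ and $\ker G$. So $H$ is the union of four sets, on each of which the restriction of $\hat T_k$ is locally Lipschitz. Hence $\hat T_k$ maps null sets to null sets, and

$$Z=\bigcup_{k<n}\hat T_{n-1}\cdots\hat T_k(\hat S)$$

is null. Choose $\hat w_n\notin Z$ with $\|\hat w_n\|\le(1-\kappa)^n/4$. Taking successive preimages gives an orbit $\hat w_0,\dots,\hat w_n$ with $\|\hat w_0\|\le\frac14$ and $\hat w_k\notin\hat S$ for $k<n$.

The limit of $g$ does not vanish outside $\hat S$. So $w^j\to w\notin\hat S$ implies $T_k^jw^j\to\hat T_kw$. By induction, $T^j_{n-1}\cdots T^j_0\hat w_0\to\hat w_n$. This contradicts (3.1). □

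With $G=0$, Theorem 3.1 shows that Pierra's method in finite dimension, with relaxations in $[\delta,1-\delta]$, converges uniformly linearly only for boundedly linearly regular families.

We next show that the strict inequality in Theorem 3.1 cannot be relaxed to $\le$. Take $H_1=\mathbb R^2$, $H_2=\{0\}$ and $H_3=\mathbb R$. With this $H_2$, the vector and component-wise forms of the algorithm in [4] coincide. Write $w=(u,z)$, and let

$$Gw=z,\qquad S_1=\{z\ge\phi(u)\},\qquad S_2=\{z\le-\psi(u)\}.\tag{3.2}$$

We consider three choices:

* **(A)** $\phi(u)=|u|^m$ and $\psi=0$, where $m>1$.
* **(B)** $\phi(u)=\exp\big(-(\log(1/|u|))^{1/\tau}\big)$ for small $u\ne0$, and $\psi=0$, where $0<\tau<1$. We set $\phi(0)=0$ and continue $\phi$ by its tangent lines outside a small symmetric interval.
* **(C)** $\phi(u)=|u|^m$ and $\psi(u)=|u|^{m+s}$, where $0<s<m-1$.

In each case $\phi$ is even, convex and $C^1$, and $\log\phi$ is concave for small $u>0$. To check this in (B), put $L=\log(1/u)$ and note that, for small $u>0$,

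$$1-\frac{\phi\phi''}{\phi'^2}=\Big(\frac{\phi}{\phi'}\Big)'=\tau L^{1-1/\tau}+(1-\tau)L^{-1/\tau}\in(0,1).$$

In all cases $S=\Gamma=\{0\}$, so the split exponent is $1$. On bounded sets, $|z|\le\max_id_{S_i}(w)$ and $\phi(u)\le|z|+Md_{S_1}(w)$. Also $R(u,0)\le\phi(u)$ for small $u$. Hence in (A) and (C) the best family exponent and the best joint exponent both equal $1/m$, and [4] gives the order $1/(2(m-1))$. In (B) there is no family exponent and no joint exponent, since $\phi(u)=o(|u|^n)$ for every $n$.

**Theorem 3.2** *Let $a\in(0,1)$ and $b=1-a$. Apply (1.2) to (3.2) with $\rho_{1,k}=\alpha_1=a$ and $\rho_{2,k}=\alpha_2=b$.*

(i) *In case (A), the iteration converges uniformly linearly.*

(ii) *In case (B), for each bounded set of starting points there are $M,c$ with $\|w_k\|\le M\exp(-ck^\tau)$.*

(iii) *In case (C), the iteration has order $\iota=\frac1{2(m-1-s)}$, and $\|w_k\|\asymp k^{-\iota}$ for each starting point in a nonempty open set.*

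As $s$ varies, the order in (iii) takes every finite value above $1/(2(m-1))$, while the three best regularity exponents stay the same.

We prepare the proof with two lemmas. In them $w=(u,z)$ has $u>0$ and sufficiently small norm. Implied constants may depend on $a,\phi,\psi$, but not on $w$. The symbols $\phi,\psi$ without an argument denote values at $u$, and

$$\sigma=\phi'(u),\qquad \ell=\phi/\sigma,\qquad \varepsilon=\sigma+\psi/\phi,\qquad \zeta=z/\phi.$$

Near $0$ we have $\psi\le\phi$, $\psi'\le\phi'$ and $\ell\le u$. Moreover $\varepsilon$ is increasing in $u$ and tends to $0$ with $u$. Convexity and log-concavity of $\phi$ give

$$\tfrac12\phi\le\phi(u')\le\phi,\qquad \tfrac12\sigma\le\phi'(u')\le\sigma,\qquad c\varepsilon\le\varepsilon(u')\le\varepsilon\qquad(u-\tfrac12\ell\le u'\le u).\tag{3.3}$$

Let $v_i\in(0,u]$ be the first coordinate of $P_{S_i}w$. Then

$$r_1=\lambda_1(\phi'(v_1),-1),\qquad r_2=\lambda_2(\psi'(v_2),1),$$

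where $\lambda_1=(\phi(v_1)-z)_+$ and $\lambda_2=(z+\psi(v_2))_+$. In particular $u-v_i\le\sigma\lambda_i$, and therefore

$$0\le(\phi-z)_+-\lambda_1\le\sigma^2\lambda_1,\qquad 0\le(z+\psi)_+-\lambda_2\le\sigma^2\lambda_2.\tag{3.4}$$

We call the region $-\psi<z<\phi$ the *gap*. Write $w^+=(u^+,z^+)$ for the next iterate, and $\zeta^+=z^+/\phi(u^+)$. Define

$$F(\zeta)=a^2-\frac{a^2b}{\zeta-a}=\frac{a^2(1-\zeta)}{a-\zeta}=a+\frac{ab\zeta}{a-\zeta}.$$

**Lemma 3.3** *Under the assumptions of Theorem 3.2, we have $0<u^+\le u$ and $\|w^+\|\le2u$. Moreover:*

(a) *If $w\in S_2$, then $0<\zeta^+\le a$, $\;a-\zeta^+\le\sigma^2(1+|\zeta|)$ and $u-u^+\le\sigma\phi(1+|\zeta|)$.*

(b) *If $w\in S_1$, then $-\varepsilon\le\zeta^+\le0$.*

(c) *There is $L_0$ such that, if $w$ is in the gap and $|\zeta-a|\ge L_0\varepsilon$, then*

$$|\zeta^+-F(\zeta)|\le\frac{L_0\varepsilon}{(\zeta-a)^2},\qquad u-u^+\le\frac{L_0\sigma\phi}{(\zeta-a)^2}.$$

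(d) *For each $L$ there is $c>0$ such that $|\zeta-a|\le L\varepsilon$ implies $u-u^+\ge c\sigma\phi/\varepsilon^2$, provided $\|w\|$ is small in terms of $L$.*

*Proof* Here $N_2(w)=(0,z)$. If $w\in S_2$, then $N_1=r_1$. Since $a+b=1$,

$$w^+=aP_{S_1}w+b(u,0).$$

So $v_1\le u^+\le u$ and $z^+=a\phi(v_1)$. Assertion (a) follows from $u-v_1\le\sigma\phi(1+|\zeta|)$ and $\phi(v_1)\ge\phi-\sigma(u-v_1)$.

If $w\in S_1$, then likewise $w^+=aP_{S_2}w+b(u,0)$. So $v_2\le u^+\le u$ and $z^+=-a\psi(v_2)$, which gives (b). In both cases $|z^+|\le\phi\le u$, so $\|w^+\|\le2u$.

Now let $w$ be in the gap. The first coordinate of $N_1$ is nonnegative, and $\|N_1\|\le\|w\|\le(1+\sigma)u$. Since $a(1+\sigma)<1$ for small $u$, we get $0<u^+\le u$. Also $\|w^+\|\le\|w\|\le2u$.

Write $g=\phi\cdot(X,Y)$ and $\|r_1-r_2\|^2=\phi^2\Delta$. By (3.4),

$$0\le X=O(\sigma),\qquad Y=\zeta-a+b\psi/\phi+O(\sigma^2),\qquad\Delta=1+O(\varepsilon).\tag{3.5}$$

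Using (2.4) and $z-bz=az$, we obtain

$$u-u^+=a\phi X\Big(1+\frac{ab\Delta}{X^2+Y^2}\Big),\qquad \frac{z^+}{\phi}=a^2+O(\varepsilon)-\frac{a^2b\Delta Y}{X^2+Y^2}.\tag{3.6}$$

Put $\xi=\zeta-a$, so that $|\xi|\le1$. If $|\xi|/\varepsilon$ is large enough, then $|Y|\ge|\xi|/2$ and $Y/(X^2+Y^2)=1/\xi+O(\varepsilon/\xi^2)$. Hence

$$u-u^+=O(\sigma\phi/\xi^2),\qquad z^+/\phi=F(\zeta)+O(\varepsilon/\xi^2)=O(1/|\xi|).$$

The first estimate gives $\phi/\phi(u^+)=1+O(\sigma^2/\xi^2)$. Since $\sigma^2/|\xi|^3\le\varepsilon/\xi^2$, assertion (c) follows for $L_0$ large.

In (d), the point $w$ is in the gap and $X^2+Y^2=O(\varepsilon^2)$. Also $\lambda_1\ge b\phi/2$ and $u-v_1=O(\sigma^2\ell)$. By (3.3), $X\ge a\lambda_1\phi'(v_1)/\phi\ge ab\sigma/4$. Now use (3.6). □

By (d), a long step occurs near the curve $\zeta=a$, which plays the role of the ravine. The next lemma shows that every orbit makes this much progress within five steps.

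**Lemma 3.4** *Under the assumptions of Theorem 3.2, there is $c>0$ such that, if $u_0>0$ and $\|w_0\|$ is small, then*

$$u_5\le u_0-c\,\sigma\phi/\varepsilon^2,$$

*where $\sigma,\phi,\varepsilon$ are evaluated at $u_0$.*

*Proof* Since $\sigma\phi/\varepsilon^2\le\ell$, we may assume $u_5\ge u_0-\ell/2$. Then (3.3) applies to $u_0,\dots,u_5$. By Lemma 3.3(d), it suffices to find $j\le4$ with $\zeta_j=a+O(\varepsilon)$.

Put $\xi_j=\zeta_j-a$. We may assume $|\xi_j|\ge2L_0\varepsilon/(a^2b)$ for all $j\le4$. Whenever such a $w_j$ is in the gap, Lemma 3.3(c) then gives

$$|\zeta_{j+1}-F(\zeta_j)|\le\frac{L_0\varepsilon}{\xi_j^2}\le\frac{a^2b}{2|\xi_j|}.\tag{3.7}$$

We establish three transitions.

*(1) If $w_j$ is in the gap and $\zeta_j<a$, then $\zeta_{j+1}\ge a-O(\varepsilon)$.* Here $F(\zeta_j)-a=ab\zeta_j/|\xi_j|$. If $\zeta_j\ge a/2$, this dominates the error in (3.7). Otherwise $|\xi_j|\ge a/2$ and $\zeta_j\ge-\varepsilon$. Then $F(\zeta_j)\ge a-O(\varepsilon)$, and the error is $O(\varepsilon)$.

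*(2) If $\zeta_j>a$, then $-O(1/\varepsilon)\le\zeta_{j+1}\le O(\varepsilon)$.* For $\zeta_j\ge1$ this follows from Lemma 3.3(b). Otherwise $F(\zeta_j)=-a^2(b-\xi_j)/\xi_j<0$, and the lower bound follows from (3.7). If $\xi_j\le b/2$, then $|F(\zeta_j)|$ dominates the error, so $\zeta_{j+1}\le0$. If $\xi_j>b/2$, the error is $O(\varepsilon)$.

*(3) If $-O(1/\varepsilon)\le\zeta_j\le O(\varepsilon)$, then $\zeta_{j+1}=a+O(\varepsilon)$.* If $w_j\in S_2$, use Lemma 3.3(a) and $\sigma\le\varepsilon$. Otherwise $w_j$ is in the gap and $\zeta_j=O(\varepsilon)$. Then use (3.7) and $F(0)=a$.

By Lemma 3.3(a), one of $w_0,w_1$ lies outside $S_2$. Either this point has $\zeta>a$, or (1) applies to it. So for some $j\le2$ we have $\zeta_j=a+O(\varepsilon)$ or $\zeta_j>a$. In the second case, (2) and (3) give $\zeta_{j+2}=a+O(\varepsilon)$. □

*Proof of Theorem 3.2* By Lemma 2.6, all orbits from a bounded set lie, after a fixed number of steps, in a ball about $0$ in which Lemmas 3.3 and 3.4 apply. Since $\|w_k\|$ is nonincreasing, it suffices to treat starting points in that ball. If $u_0=0$, then $w_1=0$. By symmetry we may therefore assume $u_0>0$. Then $u_k$ is positive and nonincreasing, and $\|w_{k+1}\|\le2u_k$.

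(i) If $\psi=0$, then $\varepsilon=\sigma$, and Lemma 3.4 reads

$$u_{k+5}\le u_k-c\,\phi(u_k)/\phi'(u_k).\tag{3.8}$$

In case (A) this is $u_{k+5}\le(1-c/m)u_k$.

(ii) By (3.8) and concavity of $\log\phi$, we have $\log\phi(u_{k+5})\le\log\phi(u_k)-c$. Hence $(\log(1/u_{5j}))^{1/\tau}\ge cj$, which gives the assertion.

(iii) Put $\nu=2(m-1-s)$. Here $\sigma=o(u^s)$ and $\varepsilon\sim u^s$, so $u_{k+5}\le u_k-cu_k^{1+\nu}$. Lemma 2.3(i) gives the order $1/\nu$.

For the lower bound, consider the open set

$$W=\{0<u<\eta,\ -u^{-s}<\zeta<-u^s\}\subset S_2.$$

Its points have small norm when $\eta$ is small, because $|z|<u^{m-s}<u$. For $w\in W$, Lemma 3.3(a) gives, uniformly as $u\to0$,

$$u-u^+=O(u^{1+\nu+s}),\qquad \zeta^+=a+O(u^{\nu+s}).$$

So $w^+$ is in the gap, and (3.5) at $w^+$ gives $Y\sim bu^s$ and $X=O(u^{m-1})=o(u^s)$. By (3.6), the following iterate $w^{++}$ satisfies

$$u-u^{++}=O(u^{1+\nu}),\qquad\zeta^{++}\sim-a^2(u^{++})^{-s}.$$

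As $a^2<1$, we get $w^{++}\in W$ when $\eta$ is small. Lemma 2.3(ii), applied to $u_{2k}$, and monotonicity now give $u_k\ge ck^{-1/\nu}$. □

Below the threshold, problems (A) and (C) are exactly as slow in the worst case as [4] predicts.

**Proposition 3.5** *Consider case (A) or (C), with arbitrary weights and $\rho_{1,k}+\rho_{2,k}\le1-\delta$ for all $k$. There are starting points arbitrarily close to $0$ with $\|w_k\|\asymp k^{-1/(2(m-1))}$.*

*Proof* We use a nested-interval argument. Write $a=\alpha_1$ and $b=\alpha_2$. Fix $L=2/\delta$ and $0<\eta<\min\{a,b\}$, and suppose that $|\zeta|\le L$ and $|\zeta-a|\ge\eta$.

By (3.4), $\lambda_1/\phi\to(1-\zeta)_+$ and $\lambda_2/\phi\to\zeta_+$ uniformly as $u\downarrow0$. The second coordinate of $g/\phi$ stays away from $0$, and the first is nonnegative and $O(\sigma)$. Therefore, uniformly in $\zeta$ and $k$,

$$0\le u-u^+\le Mu^{2m-1},\qquad\zeta^+=F_k(\zeta)+o(1),\tag{3.9}$$

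where $F_k(\zeta)=(1-\rho_{2,k})\zeta-\rho_{1,k}\chi(\zeta)$ and

$$\chi(\zeta)=\begin{cases}\zeta-1,&\zeta\le0,\\ \zeta-a+ab/(\zeta-a),&0<\zeta<1,\\ \zeta,&\zeta\ge1.\end{cases}$$

We have $F_k(L)\ge2$ and $F_k(-L)\le-1$. Since $\rho_{1,k}\ge\delta$, we can choose $\eta$ so that $F_k(a+\eta)\le-L-1$ and $F_k(a-\eta)\ge L+1$ for all $k$.

Let $I_-=[-L,a-\eta]$ and $I_+=[a+\eta,L]$, and take $u_*>0$ small. Say that a path in $\{0<u\le u_*\}$ *crosses* $I_\pm$ if its $\zeta$-coordinate stays in $I_\pm$ and joins the endpoints of $I_\pm$. By (3.9) and the four inequalities above, the image under $T_k$ of a path crossing $I_\pm$ has a subpath crossing $I_\mp$.

Start with a vertical segment crossing $I_+$. We obtain nested compact subsegments, and a common point has $\zeta_k\in I_-\cup I_+$ for all $k$. Its orbit satisfies $u_{k+1}\ge u_k-Mu_k^{2m-1}$. Lemmas 2.3(ii) and 2.6 finish the proof. □

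Theorem 3.2 shows that the family exponent can disappear from the rate. On other problems it is felt in full, whatever the weights and parameters are.

**Theorem 3.6** *Let $p\in(0,1)$, $q\in(0,1]$ and $\delta\in(0,\frac12]$. There is an MSSEP in $\mathbb R^4$ with $t=2$, family exponent $p$ and split exponent $q$, together with a nonempty open set $\Omega$, such that*

$$d_\Gamma(w_k)\asymp k^{-\iota(pq)}$$

*for all $w_0\in\Omega$, all weights and all parameter sequences in $[\delta,1-\delta]$.*

*Proof* Take $H_2=\{0\}$, write $w=(u,v,z)$ with $z=(z_1,z_2)\in\mathbb R^2$, and let $Gw=(v,z)$. Then $N_2(w)=(0,v,z)$. Put

$$D=\{(u,v):v\ge|u|^{1/q}\},\qquad\Phi=d_D^{1/p},$$

$$S_1=\{z_1\ge\Phi(u,v),\ z_2=0\},\qquad S_2=US_1,$$

where $U$ rotates $z$ through the angle $\omega=\delta/24$ and fixes $(u,v)$. These sets are closed and convex, $S=D\times\{0\}$, and $\Gamma=\{0\}$.

The sets $S_1,S_2$ confine $z$ to two distinct lines, so $\|z\|\le M\max_id_{S_i}(w)$. On bounded sets we also have $\Phi(u,v)\le\|z\|+Md_{S_1}(w)$ and $|u|^{1/q}\le|v|+Md_S(w)$. These estimates give the exponents $p$ and $q$, and Lemma 2.6 gives the upper bound.

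Let $\theta=1/(pq)$ and $f=f(u)=\Phi(u,0)$. For $u>0$ we have $0<f\le u^\theta$. The function $d_D$ is $1$-Lipschitz, $d_D(u,0)=f^p$, and $f=o(f^p)$. Hence, as $u\downarrow0$,

$$\Phi=(1+o(1))f\quad\text{at all points within }O(f)\text{ of }(u,0).\tag{3.10}$$

For small $\eta>0$, define

$$\Omega=\{\|w\|<\eta,\ u>0,\ |v|<4f/\delta,\ 0<z_1<(1-\delta/2)f,\ |z_2|<f\}.$$

We show that $\Omega$ is invariant. Let $w\in\Omega$. By (3.10), $\|r_1\|\le2f$. The point $P_{S_1}w$ has the form $(u',v',\max\{z_1,\Phi(u',v')\},0)$. By (3.10) again, the $z$-part of $r_1$ is $(z_1-f,z_2)+o(f)$. In particular $\|r_1\|\ge\delta f/3$.

Since $P_{S_2}=UP_{S_1}U^{-1}$,

$$\|r_2-r_1\|\le\|U^{-1}w-w\|+\|UP_{S_1}w-P_{S_1}w\|\le3\omega f\le\tfrac12\|r_1\|.$$

Thus $\|g-r_1\|\le\|r_2-r_1\|\le\|g\|$. By (2.4), for any weights,

$$N_1=\Lambda g\ \text{ with }1\le\Lambda\le2,\qquad\|N_1-r_1\|\le6\omega f=\delta f/4,\qquad\|N_1\|\le3f.$$

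It follows that $|u^+-u|\le3f$ and $|v^+|\le(4/\delta-1)f$. Up to errors of at most $\delta f/3$, we also have

$$z_1^+=(1-\rho_{2,k})z_1+\rho_{1,k}(f-z_1),\qquad z_2^+=(1-\rho_{1,k}-\rho_{2,k})z_2.$$

So $2\delta f/3\le z_1^+\le(1-2\delta/3)f$ and $|z_2^+|\le(1-\delta)f$. Finally, $u^+>0$, $\|w^+\|\le\|w\|$, and $f(u^+)=(1+o(1))f$ by (3.10). Hence $w^+\in\Omega$ when $\eta$ is small.

The points $w^{(1)}=(2u,0,f(2u),0)$ and $w^{(2)}=Uw^{(1)}$ lie in $S_1$ and $S_2$, respectively, and

$$w^{(i)}-P_{S_i}w=(u,0,0,0)+O(u^\theta).$$

Since $\langle r_i,w^{(i)}-P_{S_i}w\rangle\le0$ and $\|r_i\|=O(u^\theta)$, the first coordinate of $r_i$ is at most $Mu^{2\theta-1}$. As $\Lambda\le2$, we get $u_{k+1}\ge u_k-Mu_k^{2\theta-1}$. Lemma 2.3(ii) gives $u_k\ge ck^{-1/(2\theta-2)}=ck^{-\iota(pq)}$. □

Unlike the family exponent, the split exponent always limits the order when $G$ has closed range.

**Theorem 3.7** *Let $H$ have any dimension, and let $G$ have closed range. If (1.2) has order $\iota(q)$ for some $q\in(0,1]$, then the MSSEP has split exponent $q$.*

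*Proof* Let $w_0$ range over a bounded subset of $\ker G$, with $d=d_\Gamma(w_0)>0$. By Definition 2.2, there is an integer $k\le Md^{2-2/q}$ with $d_\Gamma(w_k)\le d/2$. By (2.2),

$$d/2\le\|w_k-w_0\|\le Md^{1-1/q}\,d_S(w_0).$$

Hence $d_\Gamma(w_0)\le Md_S(w_0)^q$. For a general $w$ in a bounded set, apply this to $w_0=P_{\ker G}w$. Since the range is closed, $\|w-w_0\|\le M\|Gw\|$, and the assertion follows. □

This also settles the case $p=1$, $q<1$ left out of Theorem 3.6. For $t=1$, $S=D$ and $G(u,v)=v$, the best split exponent is $q$, so no order above $\iota(q)$ is possible.

For the SEP, the split and joint exponents coincide. Lemma 2.6 and Theorem 3.7 therefore turn the rate of [4, Corollary 3.2] into a characterization.

**Corollary 3.8** *Let $t=1$, let $G$ have closed range, and let $q\in(0,1]$. Then (1.2) has order $\iota(q)$ if and only if the SEP is boundedly Hölder regular with uniform exponent $q$.*

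We have not determined whether the equivalence in Theorem 3.1 holds when $\rho_{1,k}+\rho_{2,k}>1$. Nor have we determined whether, below the threshold, a finite order always implies a Hölder error bound.

## 4 A worked example

Take case (A) with $m=2$:

$$S_1=\{z\ge u^2\},\qquad S_2=\{z\le0\},\qquad G(u,z)=z.$$

Let both weights and both parameters equal $\frac12$. The estimate of [4] is $O(k^{-1/2})$.

Start at $w_0=(v+2v^3,0)$ with $v>0$ small. Then $P_{S_1}w_0=(v,v^2)$, and

$$w_1=(v+v^3,\tfrac12v^2).$$

At $w_1$ the residuals are $r_1=(v^3,-\frac12v^2)$ and $r_2=(0,\frac12v^2)$. Their vertical parts cancel, so $N_1(w_1)=(\frac12v+v^3,0)$ and

$$w_2=(\tfrac34v+\tfrac12v^3,\tfrac14v^2).$$

As $v\to0$ we have $\zeta_2\to\frac49$. Lemma 3.3(c) gives $u_3/u_2\to1$ and $\zeta_3\to F(\frac49)=\frac52$. So $w_3\in S_1$, and $w_4=(u_3,0)$ is back on the axis. The pattern repeats, and

$$\|w_{4j+4}\|/\|w_{4j}\|\to\tfrac34.$$

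By Theorem 3.2(i), the convergence is linear from every other starting point as well. If the second parameter is lowered from $\frac12$ to any smaller positive constant, Proposition 3.5 gives starting points on the same problem for which the error has exact order $k^{-1/2}$.
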